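# A Blind Insertion Process to Erase Any Sequence in Near-Linear Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that generates by deleting letters needs a forward process that erases its input by inserting them. Each inserted letter must later be removed, so the noised length sets the cost of the model. The existing process, which inserts independent letters at uniform positions, needs length of order $L^2$ to erase every sequence of length $L$. We ask how well the best *blind* process can do, meaning one that chooses its insertions without reading the input. For every fixed alphabet of at least two letters, the optimal worst-case length is

$$L\cdot\exp\big(\Theta(\sqrt{\log L\,\log\log L})\big).$$

For the upper bound, we construct correlated insertion noise that brings every input within vanishing KL divergence of one prior. For the lower bound, we construct a list-decodable code that survives every shorter pattern of blind insertions. The results are asymptotic, and the constants in the two exponents differ.

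## 1 Introduction

Baron et al. [1] introduced SCISOR, a protein model that learns to undo random insertions and can therefore be used to shorten proteins. Insertion noise has no stationary distribution, and the original sequence always survives as a subsequence. Their first theorem shows that it can still serve as a diffusion process: for a fixed input, the noised sequence approaches a simple prior as the number of insertions tends to infinity.

In practice, insertions are expensive. They lengthen both the input to the de-noiser and the list of deletions it must make. SCISOR tunes its schedule to balance this cost against the error of the prior, and processes long sequences in windows. Its authors also ask for richer forward processes whose endpoint is provably easy to approximate. This raises a basic question about the whole model class: how many insertions does forgetting require, if the noise is designed as well as possible?

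We answer this question for noise that does not read its input. Write

$$\omega=\omega(L)=\sqrt{\log L\,\log\log L},$$

so that $e^{O(\omega)}=L^{o(1)}$. For a fixed alphabet and large $L$:

- We construct a blind process of length $Le^{O(\omega)}$ that **erases every input in near-linear length** (Thm. 4.1). With an i.i.d. prior, length $\Omega(L^2)$ is necessary (Prop. 2.1).
- We deduce that an ideal de-noiser can **generate any distribution with $L^{1+o(1)}$ deletions** and vanishing error, starting from one data-independent prior (Cor. 4.2).
- We prove that **the overhead is optimal up to the constant in the exponent**. A blind process of expected length at most $Le^{c\omega}$ leaves some input almost perfectly distinguishable from any given prior (Thm. 5.1). In particular, polylogarithmic overhead is impossible.

## 2 Background

Fix an alphabet $\mathcal A$ with at least two letters. Logarithms are natural unless marked otherwise, $[n]=\{1,\dots,n\}$, and TV is total variation distance.

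**Blind insertion processes.** A *template* $T$ is a string over $\mathcal A\cup\{*\}$ with exactly $L$ stars. Its other symbols are *filler*. For $w\in\mathcal A^L$, the string $T[w]$ is obtained by writing the letters of $w$ over the stars, in order.

A *blind insertion process* is a distribution over templates that does not depend on $w$. We write $P_w$ for the law of $T[w]$. The positions and values of the filler may have arbitrary correlations. Given its length, SCISOR's template has uniformly placed stars and i.i.d. filler with some law $\pi$.

Without blindness the question is trivial. A process that reads $w$ can complete each letter to a sorted copy of the alphabet, which merely simulates masking.

**The prior-matching term.** Let $q$ be the prior from which generation starts. The loss in [1] contains the term $\mathrm{KL}(P_w\|q)$, which training the de-noiser cannot reduce. This term is small for all data distributions exactly when it is small for all $w$.

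**Independent priors cost quadratic length.** Counting letters shows what the usual choice of prior costs.

**Proposition 2.1** (Proof in App. A). *Suppose a blind process of fixed length $N$ has $\mathrm{TV}(P_w,\pi^{\otimes N})\le 1/4$ for every $w$. Then $N\ge L^2/4$. Conversely, if $\pi$ has full support, SCISOR's process at length $N$ has $\mathrm{KL}(P_w\|\pi^{\otimes N})\le L^2/(N\min_a\pi(a))$ for every $w$.*

## 3 Related work

**Uniform insertions and subsequence counts.** For SCISOR, the likelihood ratio against the prior is a normalized subsequence count. Janson and Szpankowski [2] prove limit laws for these counts when the pattern grows. Jeong and Pernice [3] and Sun [4] study the related information rate of the deletion channel with i.i.d. input. Those works analyze a fixed noise law, whereas we optimize over all blind laws and all priors.

**Multiscale placement.** Randomizing positions at many scales is an established idea. It underlies the unpredictable paths of Benjamini, Pemantle and Peres [5] and the deletion patterns of Blocki et al. [6]. The closest construction we know is the input-independent multiscale channel of [7], used there against pseudorandom codes. Its filler is independent and uniform, and such filler cannot hide letter counts at subquadratic length. Our process also randomizes the statistics of the filler, recursively, to cover what the placement leaves visible.

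**Codes for synchronization errors.** An adversary who reads the input erases it at length $|\mathcal A|L$. Haeupler, Shahrasbi and Sudan [8] study list decoding against adversaries of that kind. Guruswami and Li [9] show that codes can withstand any fixed fraction, less than one, of deletions chosen without seeing the codeword. Our lower bound gives a code for the analogous insertion model, with a number of insertions per letter that grows faster than any power of $\log L$. Its use of geometrically separated scales follows [9, 10].

**Other tools.** The proofs use barycentric spanners [11], Edgeworth-type densities, Kaczmarz's residual update, and Stein's integration by parts. We prove the forms we need.

## 4 A blind process that forgets in near-linear length

**Theorem 4.1** (Proof in App. B). *There is a constant $C=C(\mathcal A)$ such that, for all large $L$, some blind process of fixed length $N\le Le^{C\omega}$ and some prior $q$ on $\mathcal A^N$ satisfy*

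$$\max_{w\in\mathcal A^L}\mathrm{KL}(P_w\|q)\le e^{-\omega}.$$

Sec. 4.1 describes where the stars go and Sec. 4.2 describes the filler. Sec. 4.3 gives the consequence for generation.

### 4.1 Placing letters by recursive cuts

We cut the interval $[1,L+1)$ at a random point near its middle and repeat on both pieces. This gives a binary tree with $O(L)$ leaves, each containing at most one index of $w$. Every leaf receives filler letters, and a star if it contains an index, in uniformly random order. The output therefore depends on $w$ only through the letter counts at the leaves.

The cuts make nodes hard to tell apart. Up to negligible error, the laws of the intervals at a given depth span a space of only polylogarithmic dimension.

### 4.2 Hiding what the cuts leave visible

Each cut shifts the expected counts below it in a few known directions. We add much larger noise in those directions. This alone is not enough, because the variance and higher cumulants of the shift depend on $w$, and an observer could pool these traces over many nodes.

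We therefore use noise whose cumulants can be adjusted, and let the nodes higher in the tree randomize them. The same step applies to the cumulants of that randomization, and so on. Algorithm 1 summarizes the process. The densities $\nu_\theta$, linear maps $\Theta_x$ and small number $\varepsilon$ are defined in App. B, and none depends on $w$.

**Algorithm 1: Sample a template**

1. Sample the cuts, giving an interval $J_x$ at each node $x$.
2. From the top down, sample $U_x\sim\nu_{\Theta_x(U)}$ at each non-leaf node. Here $\Theta_x(U)$ depends only on the vectors at strict ancestors of $x$.
3. At each leaf $x$, take $\lfloor\varepsilon^{-4}(2+\Theta_x(U)_a)+\zeta_{x,a}\rfloor$ copies of each letter $a$, with independent $\zeta_{x,a}$ uniform on $[0,1)$. Take no filler if some $|\Theta_x(U)_a|>1$.
4. Add a star if $J_x$ contains an integer, and shuffle the symbols of the leaf uniformly.
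5. Concatenate the leaves from left to right and pad to length $N$ with a fixed letter.

To sample the prior $q$, run Algorithm 1 without stars. With probability $1/L$, replace the result by a uniform string.

The overhead comes from a simple balance. There are $(\log L)^{O(R)}$ statistics of degree at most $R$ to hide. Higher degrees are negligible once $R^2\log\log L$ is of order $\log L$, and then $(\log L)^{O(R)}=e^{O(\omega)}$.

### 4.3 Generating sequences by deletion

Given data $w\sim p$, obtain a forward path by inserting the filler letters one at a time in uniformly random order. The *ideal de-noiser* samples the previous string on this path given the current one.

**Corollary 4.2** (Proof in App. A). *For all large $L$ and every distribution $p$ on $\mathcal A^L$, start from $q$ and apply the ideal de-noiser $N-L\le Le^{C\omega}$ times. The resulting law $\hat p$ satisfies $\mathrm{KL}(p\|\hat p)\le e^{-\omega}$.*

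## 5 No blind process is much shorter

**Theorem 5.1** (Proof in App. A). *There is an absolute constant $c>0$ such that every blind process with $\mathbb E|T|\le Le^{c\omega}$ and every prior $q$ satisfy*

$$\max_{w\in\mathcal A^L}\mathrm{TV}(P_w,q)\ge 1-o(1).$$

*The $o(1)$ is uniform in the process and the prior. In particular, $\max_w\mathrm{KL}(P_w\|q)\to\infty$.*

This follows from a stronger statement, in which one code works against all templates.

**Theorem 5.2** (Proof in App. C). *There is an absolute constant $c>0$ with the following property. For all large $L$ there are a number $n=n(L)\to\infty$, a randomized encoder $\mathrm{Enc}:[n]\to\mathcal A^L$, and a decoder $\mathrm{List}$ returning at most $n^{9/10}$ messages, such that*

$$\mathbb P\big(t\in\mathrm{List}(T[\mathrm{Enc}(t)])\big)\ge 1-o(1)$$

*uniformly over $t\in[n]$ and fixed templates with $|T|\le Le^{2c\omega}$.*

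**Many weak signals.** A message selects a pattern of distances, and the encoder plants parity checks with that pattern. Insertions can lengthen distances but cannot shorten them. In a suitable order, each message therefore has no effect on the means of the detectors for earlier messages.

**Amplification.** Each signal is far weaker than the interference that the filler can create. To amplify it, the encoder varies the signal at several scales and transmits hints about this variation, called *pilots*. The decoder correlates its detectors with a pilot, after subtracting what earlier detectors explain. The squared correlations sum to at most one, so the filler can make only a few of them large. The rest can be multiplied by a large gain, and this step is repeated at the next scale.

## 6 Conclusion

Blind insertions can erase every sequence at length $Le^{\Theta(\omega)}$ and no sooner. The quadratic cost of independent insertions is thus avoidable, although some growing overhead is not. Several questions remain.

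**Practical lengths.** Our constants are large. We claim no improvement at the lengths of natural proteins.

**Training.** The forward path need not be Markov in the visible string, and we have no analogue of SCISOR's closed-form alignment target. Corollary 4.2 does not say how hard the ideal de-noiser is to learn.

**Typical inputs.** The lower bound uses specially constructed sequences. Noise designed for a particular data distribution may need fewer insertions.

## A Short proofs

**Proof of Proposition 2.1.** Take letters $a\ne b$. Let $E$ be the set of strings whose count of $a$ differs from $N\pi(a)$ by less than $L/2$. By Chebyshev's inequality, $\pi^{\otimes N}(E)\ge1-N/L^2$. The strings $T[a^L]$ and $T[b^L]$ never both lie in $E$. Hence $2(3/4-N/L^2)\le1$, which gives $N\ge L^2/4$.

For the converse, let $S,S'$ be independent uniform $L$-subsets of $[N]$ and put $\pi_*=\min_a\pi(a)$. The second moment of the likelihood ratio under $\pi^{\otimes N}$ is at most

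$$\mathbb E\,\pi_*^{-|S\cap S'|}\le\sum_k\binom Lk\Big(\frac{L}{N\pi_*}\Big)^k\le e^{L^2/(N\pi_*)}.$$

By Jensen's inequality, its logarithm bounds the KL divergence. ∎

**Proof of Corollary 4.2.** The ideal de-noiser maps each forward marginal to the preceding one. Data processing and convexity give $\mathrm{KL}(p\|\hat p)\le\mathrm{KL}(\sum_wp(w)P_w\|q)\le e^{-\omega}$. ∎

**Proof of Theorem 5.1.** Use the code of Theorem 5.2. By the bound on list size, some message $t$ has $q(t\in\mathrm{List})\le n^{-1/10}$. By Markov's inequality, $|T|\le Le^{2c\omega}$ with probability $1-o(1)$. So some encoding $w$ of $t$ has $P_w(t\in\mathrm{List})\ge1-o(1)$. Data processing applied to this event gives both claims. ∎

## B Proof of Theorem 4.1

Constants may depend on $\mathcal A$, and $L$ is large. Put

$$h=\lceil\log_2L\rceil+2,\qquad R=\big\lceil\sqrt{h/\log h}\,\big\rceil.$$

### B.1 The cuts have low rank

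Take a complete binary tree whose leaves have height $0$ and whose root has height $h$. The root receives $[1,L+1)$. Each internal node splits its half-open interval between its children at an independent random fraction. This fraction is $1/2$ plus a sum of $h+2$ independent variables, each uniform on $[-\frac1{2h(h+2)},\frac1{2h(h+2)}]$.

After $d\le h$ cuts, the relative length of an interval lies in $2^{-d}[1/4,3]$. In particular, each leaf contains at most one integer. For an address $v\in\{0,1\}^d$, let $p_v$ be the law of the subinterval of $[0,1)$ reached by following $v$.

**Lemma B.1.** *There is $D\le h^{O(1)}$ such that, for each $0\le d\le h$, there are landmarks $v^1,\dots,v^D\in\{0,1\}^d$ and coefficients $c_j(v)\in[-1,1]$ with*

$$\Big\|p_v-\sum_{j=1}^Dc_j(v)p_{v^j}\Big\|_1\le L^{-10}\qquad\text{for all }v\in\{0,1\}^d.$$

*Proof.* The density $g$ of the cut fraction is a convolution of $h+2$ boxes. It has $h$ continuous derivatives, all bounded by $h^{O(h)}$.

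Suppose first that $v$ begins with $01$ or $10$. After two cuts, the left endpoint $u$ and length $y$ have joint density

$$\frac{g(u+y)\,g(u/(u+y))}{u+y}\qquad\text{or}\qquad\frac{g(u)\,g(y/(1-u))}{1-u},$$

respectively. The denominators are at least $1/4$ on the supports. By the product and chain rules, all partial derivatives of order at most $h$ are bounded by $h^{O(h)}$.

Condition on the remaining cuts. They select a relative subinterval $[x,x+\lambda)$ with $2^d\lambda\in[1,12]$. The final left endpoint and $2^d$ times the final length are $(u+xy,\,2^d\lambda y)$. This is a linear function of $(u,y)$ with bounded inverse. Averaging over $(x,\lambda)$, the pair has a density on $[0,1]\times[0,3]$ with derivative bounds of the same form.

Divide this rectangle into squares of side $h^{-C'}$, for a large integer constant $C'$. On each square, the Taylor polynomial of degree less than $h$ has error at most $h^{-h}$. So all these $p_v$ lie within $3h^{-h}$ of one linear space of dimension $h^{O(1)}$.

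Any other nonconstant address has the form $b^jv'$, where $b\in\{0,1\}$ and $v'$ begins with two different digits. Then $p_v$ is the image of $p_{v'}$ under a Markov kernel depending only on $(b,j)$, and Markov kernels contract $\|\cdot\|_1$. Sum the resulting $O(h)$ spaces and add the laws of the constant addresses. Every $p_v$ now has an approximant $\tilde p_v$, with error at most $3h^{-h}$, in a space of dimension at most $D=h^{O(1)}$.

Among the $\tilde p_v$, choose a basis of their span with largest absolute determinant. By Cramer's rule, every $\tilde p_v$ has coefficients in $[-1,1]$ in this basis. Take the corresponding addresses as landmarks, padding with zero coefficients if needed. The total error is at most $3(D+1)h^{-h}\le L^{-10}$. ∎

### B.2 Noise with adjustable cumulants

Let $f(x)=(\cosh1-\cos x)/(1+x^2)$. On the real line, $f$ is comparable to $1/(1+x^2)$. It is entire, with $|f(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$. Cauchy's estimate on a circle of radius $k$ gives $|f^{(k)}(x)|\le C_1^kf(x)$ for real $x$ and $k\ge1$, with a constant $C_1\ge1$.

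In any finite dimension, let $F$ be the product density whose factors are proportional to $f^R$. With $\rho=C_1R$, the product rule gives

$$|\partial^\alpha F|\le\rho^{|\alpha|}F.\tag{1}$$

For a power series $P=\sum P_\alpha z^\alpha$, put $\|P\|=\sum|P_\alpha|\rho^{|\alpha|}$. This norm is submultiplicative, and $|P(-\partial)F|\le\|P\|F$. For a real series $\theta$ with no constant term, define

$$\nu_\theta=e^{\theta(-\partial)}F\quad\text{if }\|\theta\|\le\tfrac12,\qquad\nu_\theta=F\quad\text{otherwise}.$$

**Lemma B.2.** *Let $\|\theta\|,\|\theta'\|\le1/2$.*

- *(a) $\nu_\theta$ is a probability density and $\nu_\theta\le e^{\|\theta\|}F$. Each coordinate exceeds $u\ge1$ in absolute value with probability at most $C^Ru^{1-2R}$.*
- *(b) $\mathrm{TV}(\nu_\theta,\nu_{\theta'})\le\|\theta-\theta'\|$.*
- *(c) Let $\Delta$ be a bounded random vector with cumulant series $\kappa(z)=\log\mathbb Ee^{\langle z,\Delta\rangle}$, and suppose $\|\theta\|+\|\kappa\|\le1/2$. If $U\sim\nu_\theta$ is independent of $\Delta$, then $U+\Delta\sim\nu_{\theta+\kappa}$.*

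*Proof.* We have $|\nu_\theta-F|\le(e^{\|\theta\|}-1)F<F$, and every derivative of $F$ of positive order integrates to zero. With the decay of $f$, this gives (a). Part (b) follows from $\|e^\theta-e^{\theta'}\|\le e^{1/2}\|\theta-\theta'\|$.

For (c), Taylor's formula shows that translation by $\Delta$ acts as $e^{\langle-\partial,\Delta\rangle}$. All series converge absolutely by (1). Averaging over $\Delta$ multiplies $e^\theta$ by $e^\kappa$. ∎

### B.3 Completing the definition of the process

Add a *top* node of height $h+1$ whose only child, child $0$, is the root. Define *types* and *coordinates* recursively.

- The types of height $0$ are the letters. Each has degree $1$.
- For $1\le k\le h+1$, a coordinate of height $k$ is a triple $(b,\tau,j)$. Here $b\in\{0,1\}$, $\tau$ is a type of height less than $k$, and $j\in[D]$. Its degree is that of $\tau$.
- For $1\le k\le h$, a type of height $k$ is a monomial $z^\alpha$ in the coordinates of height $k$, with $|\alpha|\ge2$ and degree $\deg\alpha:=\sum_i\alpha_i\deg i\le R$.

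Unfolding a type gives a rooted tree with at most $R$ leaves and no vertex having exactly one child. This tree has fewer than $2R$ vertices, each carrying one of $h^{O(1)}$ labels. So there are $h^{O(R)}$ types and coordinates in total.

Choose $Q=h^{O(R)}$ at least as large as this total and as each of $h^R$, $\rho^R$ and $(h+1)D$. Put $\varepsilon=Q^{-20}$. Then

$$e^{\omega}\le Q\le e^{O(\omega)},\qquad\varepsilon^R\le h^{-20R^2}\le L^{-20}.\tag{2}$$

The vector $U_y$ in Algorithm 1 is indexed by the coordinates of the height of $y$. For a strict ancestor $y$ of $x$, write the address of $x$ within $y$ as $b_yv_y$, with $b_y\in\{0,1\}$. For each type $\tau$ of the same height as $x$, define

$$\Theta_x(U)_\tau=\varepsilon\sum_{y\text{ above }x}\ \sum_{j=1}^Dc_j(v_y)\,U_y(b_y,\tau,j).$$

At a leaf this is a vector indexed by letters. At an internal node we regard it as the polynomial with these coefficients, and at the top it is zero.

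Algorithm 1 is now fully specified and blind. It fits in length $N=\lceil2^h(|\mathcal A|(3\varepsilon^{-4}+1)+1)\rceil=Le^{O(\omega)}$.

### B.4 The effect of the input

Fix $w$. We define a function $\varphi_\tau(J)$ of an interval $J$ for each type $\tau$, by induction on height. These functions are used only in the analysis.

For a letter $a$, let $\varphi_a(J)=\varepsilon^4$ if $J$ contains an index $i$ with $w_i=a$, and $\varphi_a(J)=0$ otherwise.

Suppose $\tau$ has height $k'<k$. Let $\psi^k_{\tau,j}(J)$ be the expected value of $\varphi_\tau$ on the subinterval of $J$ reached by the $j$th landmark of length $k-1-k'$. At a node $x$ of height $1\le k\le h$, with children $x0$ and $x1$, put

$$\Delta_x(b,\tau,j)=\varepsilon^{-1}\Big(\psi^k_{\tau,j}(J_{xb})-\mathbb E\big[\psi^k_{\tau,j}(J_{xb})\mid J_x\big]\Big).$$

Let $\kappa_x$ be the cumulant series of $\Delta_x$ given $J_x$. For a type $z^\alpha$ of height $k$, let $\varphi_{z^\alpha}(J_x)$ be the coefficient of $z^\alpha$ in $\kappa_x$. This depends on $x$ only through its height and its interval.

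At the top, let $\Delta_{\rm top}(0,\tau,j)=\varepsilon^{-1}\psi^{h+1}_{\tau,j}([1,L+1))$ and $\Delta_{\rm top}(1,\tau,j)=0$.

**Lemma B.3.** *Every type satisfies $|\varphi_\tau|\le\varepsilon^{\deg\tau+3}$. For $x$ of height $1\le k\le h$, we have $\|\kappa_x\|\le2\varepsilon^3$, and the terms of $\kappa_x$ that are not types have total norm at most $2L^{-10}$.*

*Proof.* The first bound holds at height $0$. Assume it below height $k$, so that $|\Delta_x(i)|\le2\varepsilon^{\deg i+2}$.

On the polydisc $|z_i|\le\varepsilon^{-\deg i}$ we have $|\langle z,\Delta_x\rangle|\le2Q\varepsilon^2$. Since $\Delta_x$ is centered, its moment generating function is within $4Q^2\varepsilon^4$ of $1$ there. Hence $|\kappa_x(z)|\le8Q^2\varepsilon^4\le\varepsilon^3$. Cauchy's estimate bounds the coefficient of $z^\alpha$ by $\varepsilon^{\deg\alpha+3}$, which closes the induction.

As $|\alpha|\le\deg\alpha$, summing gives $\|\kappa_x\|\le\varepsilon^3(1-\varepsilon\rho)^{-Q}\le2\varepsilon^3$. The series has no constant or linear terms, so every term that is not a type has degree above $R$. By (2), these terms have norm at most $\varepsilon^{R/2}(1-\varepsilon^{1/2}\rho)^{-Q}\le2L^{-10}$. ∎

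**Lemma B.4.** *For each node $x$ below the top and each type $\tau$ of its height,*

$$|\Theta_x(\Delta)_\tau-\varphi_\tau(J_x)|\le2(h+1)L^{-10}.$$

*Proof.* Let $y$ be a strict ancestor of $x$, and let $y'$ be its child toward $x$. By Lemma B.1, the contribution of $y$ to $\Theta_x(\Delta)_\tau$ is within $2L^{-10}$ of

$$\mathbb E[\varphi_\tau(J_x)\mid J_{y'}]-\mathbb E[\varphi_\tau(J_x)\mid J_y].$$

When $y$ is the top, the second term is omitted. These differences telescope to $\varphi_\tau(J_x)$. ∎

### B.5 Comparison with the prior

At non-leaf nodes put $V_x=U_x+\Delta_x$. We show that these vectors almost obey the rules of Algorithm 1, which do not involve $w$.

Expose the nodes in order of decreasing height, with their cuts and noise. Call $x$ *good* if all coordinates of $U$ at its strict ancestors are at most $\varepsilon^{-1/2}$ in absolute value. By Lemma B.2(a) and (2), this fails with probability at most $L^{-20+o(1)}$. At a good node, the coefficients of $\Theta_x(U)$ are at most $Q^{-9}$ in absolute value. At a good internal node, therefore, $\|\Theta_x(U)\|\le Q^{-7}$.

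**Internal nodes.** Condition on the past at a good node of height $1\le k\le h$. Then $J_x$ is fixed, and $U_x$ is independent of $\Delta_x$. By Lemma B.2(c), $V_x\sim\nu_{\Theta_x(U)+\kappa_x}$. Linearity of $\Theta_x$ and Lemmas B.3 and B.4 give

$$\|\Theta_x(V)-\Theta_x(U)-\kappa_x\|\le2L^{-10}+2(h+1)Q^2L^{-10}=L^{-10+o(1)}.$$

By Lemma B.2(b), the conditional law of $V_x$ is within this TV distance of $\nu_{\Theta_x(V)}$.

**Leaves.** At a good leaf, the count of $a$ after filling in the star is exactly

$$\big\lfloor\varepsilon^{-4}(2+\Theta_x(U)_a+\varphi_a(J_x))+\zeta_{x,a}\big\rfloor.$$

For uniform $\zeta$, the laws of $\lfloor s+\zeta\rfloor$ and $\lfloor s'+\zeta\rfloor$ differ by at most $|s-s'|$ in TV. By Lemma B.4, the law of the counts is within $L^{-10+o(1)}$ of the law given by step 3 of Algorithm 1 with $V$ in place of $U$.

**The whole output.** Each comparison law depends only on earlier vectors $V_y$. By convexity, the same bounds hold on average when we condition only on earlier vectors $V_y$ and earlier counts. Couple the $O(L)$ nodes in order. Given all counts, the leaves are independent uniform arrangements of those counts, whatever $w$ is. Hence

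$$\mathrm{TV}(P_w,\tilde P_w)\le L^{-7},$$

where $\tilde P_w$ is the output law of Algorithm 1 run without stars and with its top vector shifted by $\Delta_{\rm top}$.

Let $q_0$ be the same law without the shift. The shift is deterministic, and $\|\langle z,\Delta_{\rm top}\rangle\|\le\rho Q\varepsilon^3\le\varepsilon^2$. Lemma B.2(a, c) gives $\tilde P_w\le(1+\varepsilon)q_0$ pointwise.

Finally, let $q=(1-1/L)q_0+(1/L)\,\mathrm{Unif}(\mathcal A^N)$ and $\gamma=(1+\varepsilon)/(1-1/L)$. Then $\sum_y(P_w(y)-\gamma q(y))_+\le L^{-7}$ and $P_w/q\le L|\mathcal A|^N$. For $a\ge b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Therefore

$$\mathrm{KL}(P_w\|q)\le\log\gamma+L^{-7}\big(1+\log(L|\mathcal A|^N)\big)\le2\varepsilon\le e^{-\omega}.\qquad∎$$

## C Proof of Theorem 5.2

Notation in this appendix is independent of App. B. The encoder uses two letters, called $\pm1$. The decoder reads every other letter as $+1$.

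### C.1 Parameters

Let $B$ be a large multiple of $3$. Put $n=B^{20}$ and let $r$ be the least integer with $r^r\ge n$. Then $r=\Theta(\log B/\log\log B)$, so $C^r=B^{o(1)}$ for every constant $C$. Set

$$\Lambda=B^8,\quad m=B^{120},\quad H=rB^{2r+3},\quad\ell_i=(r+1)HB^{100r}m^{i-1},\quad W_i=B\ell_{i+1}.$$

Note that $W_r\le B^{230r}$. Given $L$, take the largest $B$ with $B^{230r}\le L$. Then $\log B=\Theta(\omega)$.

The encoder uses the longest prefix whose length is divisible by $W_r$, which is at least half the word. It sets the other letters to $+1$, and we treat them as filler. From now on, $L$ denotes the length of this prefix.

It suffices to handle templates of length at most $N=KL$, where $K=\lfloor B^{1/4}\rfloor$. The decoder returns the empty list on longer strings. Otherwise it extends the received string $y$ to the right by $+1$'s. We identify the messages with $n$ elements of $[r]^r$, numbered in lexicographic order.

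### C.2 The encoder

A *dipole* of scale $\lambda$ and sign $\eta$ consists of $\lambda$ copies of $u$, then $\lambda$ copies of $+1$, then $\lambda$ copies of $\eta u$. Every dipole uses a fresh uniform sign $u$.

Let the message be $t=(t_1,\dots,t_r)$. A *unit* of bias $\theta\in[-1,1]$ consists of $r$ slots, each of length $B^{r+1}$. It draws fresh signs $(\eta_1,\dots,\eta_r)$ with probabilities $2^{-r}(1+\theta\prod_k\eta_k)$. Slot $k$ is filled with dipoles of scale $B^{t_k}$ and sign $\eta_k$.

For $i\in[r]$, divide the input into *level-$i$ blocks* of length $\ell_i$. The whole input is the single level-$(r+1)$ block, denoted $\circ$. Write $\beta^+$ for the parent of a block $\beta$.

Give each block an independent uniform $\theta_\beta\in[-1,1]$. Given these, give each $\beta\ne\circ$ an independent sign $\xi_\beta$ of mean $\theta_{\beta^+}\theta_\beta$. Let $\mathbb E_0$ denote expectation when all $\theta_\beta$ and $\xi_\beta$ are instead independent and uniform. Relative to that law, the true density is

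$$M=\prod_{\beta\ne\circ}(1+\theta_{\beta^+}\theta_\beta\xi_\beta).$$

Finally, divide the input into *frames*, each made of $r+1$ parts of length $H$. Consider a frame inside blocks $\beta_1\subset\dots\subset\beta_r$. Its part $0$ is filled with units of bias $\theta_{\beta_1}$. For $i\in[r]$, its part $i$ carries *pilot $i$*: it is filled with dipoles of scale $B^{r+2+i}$ and sign $\xi_{\beta_i}$.

### C.3 The decoder

For a message $s$ and an output position $z$, let $D_s(z)$ be the average of $y_{z_1}\cdots y_{z_{2r}}$ over all tuples with

$$z_1=z,\qquad z_{2k}-z_{2k-1}\in[B^{s_k+1}],\qquad z_{2k+1}-z_{2k}\in[B^{r+2}].\tag{3}$$

Such a tuple spans at most $B^{r+3}$ positions. For $i\in[r]$, let $A_i(z)$ be the average of $y_zy_{z+o}$ over $o\in[B^{r+3+i}]$.

For $0\le i\le r$, divide $[N]$ into *level-$i$ windows* of length $W_i$. On a level-$0$ window $I$, let $F_s(I)$ be the average of $D_s$. On a level-$(i-1)$ window $I$, let $p_i(I)$ be the average of $A_i$.

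Now take a level-$i$ window $I$, with $i\ge1$. View $p_i$ and the $F_s$ as vectors indexed by its $m$ children, with $\langle u,v\rangle=m^{-1}\sum_ju_jv_j$. Start from $\rho_0=p_i$ and, for $s=1,\dots,n$, compute

$$b_s(I)=\langle\rho_{s-1},F_s\rangle,\qquad\rho_s=\rho_{s-1}-b_s(I)F_s,\qquad F_s(I)=\tanh(\Lambda b_s(I)).\tag{4}$$

The decoder returns the messages $s$ whose score

$$Y_s=\sum_{i=1}^r\ \operatorname*{avg}_{I\text{ of level }i}b_s(I)^2$$

is at least $B^{-17}$. Below, $\|\cdot\|$ is the normalized Euclidean norm.

**Lemma C.1.** *Suppose the inputs $p,F_1,\dots,F_n$ to (4) are real, with norm at most $1$. Then $\sum_sb_s^2\le1$.*

*Let $p',F'_s$ be other inputs, and put $\delta=\|p-p'\|+\sum_s\|F_s-F_s'\|$. Then $|b_s-b_s'|\le12\delta$ in either of two cases: the primed inputs are real with norm at most $1$, or they are complex and $\delta\le1/6$. In the complex case $\langle\cdot,\cdot\rangle$ is extended bilinearly.*

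*Proof.* The identity $\|\rho_s\|^2=\|\rho_{s-1}\|^2-b_s^2(2-\|F_s\|^2)$ gives the first claim.

Suppose $\delta\le1/6$. Each unprimed residual update is a linear contraction, and the primed update differs from it by at most $3\|F_s-F'_s\|$ in operator norm. By induction, $\|\rho_s'\|\le2$ and

$$\|\rho_s-\rho_s'\|\le\|p-p'\|+6\sum_{j\le s}\|F_j-F_j'\|\le6\delta.$$

Thus $|b_s-b_s'|\le8\delta$. For real inputs with $\delta>1/6$, use $|b_s-b_s'|\le2$. ∎

It follows that $\sum_sY_s\le r$. The list therefore has size at most $rB^{17}\le n^{9/10}$. We now fix the message $t$ and the template, and show that $Y_t\ge B^{-17}$ with probability $1-o(1)$. All estimates are uniform in both.

### C.4 Conditional means

Replace the level-$0$ values $F_s(I)$ and all values $p_i(I)$ by their conditional means given $(\theta,\xi)$, and run (4) on these. A bar marks the quantities in this modified computation.

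**Lemma C.2.** $\mathbb E|Y_t-\bar Y_t|=o(B^{-17})$.

*Proof.* Given $(\theta,\xi)$, the frames are independent. Each $D_s(z)$ or $A_i(z)$ reads only positions in $[z,z+H]$, so it involves at most two frames. It therefore shares a frame with the same statistic at no more than $2(r+1)H(H+1)\le H^3$ positions. Every window average then has conditional variance at most $H^3/W_0\le B^{-80r}$.

By Lemma C.1 and Minkowski's inequality, each level multiplies the bound on root mean square errors by at most $12\Lambda(n+1)\le B^{29}$. So every $b_t(I)-\bar b_t(I)$ has root mean square at most $B^{-11r}$. Hence $\mathbb E|Y_t-\bar Y_t|\le2rB^{-11r}$. ∎

A *link* is a pair of input positions, one in the first third and one in the last third of the same dipole. At scale $\lambda$, their distance exceeds $\lambda$ in the input and hence also in the output. The link is *short* if its output distance is at most $B\lambda$.

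A *chain* consists of one link from each slot of a unit. It is *visible* if its output positions satisfy the gap conditions in (3) for $s=t$. The *anchor* of a link or chain is its first output position.

Let $\mathcal X$ be the set of chains. For $x\in\mathcal X$, let $\beta_i(x)$ be the level-$i$ block containing it, and let $I_i(x)$ be the level-$i$ window containing its anchor. Let $G$ be the number of gap patterns in (3) for $s=t$, and put $d=1/(3(r+1)B^2)$.

**Lemma C.3.** *In the following, "const" denotes a quantity independent of $(\theta,\xi)$. On a level-$0$ window, $\bar F_s(I)=\mathrm{const}$ for $s<t$, and*

$$\bar F_t(I)=\mathrm{const}+\frac1{W_0G}\sum_{x\text{ visible},\ I_0(x)=I}\theta_{\beta_1(x)}.\tag{5}$$

*On a level-$(i-1)$ window,*

$$\bar p_i(I)=\mathrm{const}+\sum_{j\le i}\ \sum_{\beta\text{ of level }j}c_i(\beta,I)\,\xi_\beta,\tag{6}$$

*where $c_i\ge0$ and $\sum_Ic_i(\beta,I)\le dm^{j-i}$. For $j=i$, the ratio $c_i(\beta,I)/d$ is the fraction of pilot-$i$ links in $\beta$ that are short and anchored in $I$.*

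*Proof.* Average a monomial in $y$ over the dipole signs $u$. It vanishes unless it uses an even number of positions from the two ends of each dipole together. If it survives, it equals a fixed sign times the signs $\eta$ of those dipoles from which it uses an odd number of positions at each end. Every such dipole contributes a link to the monomial.

The monomials of $D_s$ span too few positions to contain a pilot link. A product over a proper nonempty subset of a unit's slot signs has mean zero. So the mean of a monomial depends on $(\theta,\xi)$ only if it contains a link from every slot of one unit. This uses all $2r$ positions, so the monomial is a chain $x$ and has mean $\theta_{\beta_1(x)}$.

The $k$th link then has output distance greater than $B^{t_k}$, which forces $s_k\ge t_k$ for every $k$. This is impossible for $s<t$. For $s=t$ we obtain (5).

A monomial of $A_i$ has degree $2<2r$, so its mean cannot involve the bias of a unit. It also cannot be a pilot-$j$ link with $j>i$. For $j\le i$, a level-$j$ block has $\ell_jB^{r+2+j}/(3(r+1))$ pilot-$j$ links. Each one within range adds $\xi_\beta/(W_{i-1}B^{r+3+i})$ to the window containing its anchor. This gives (6) and the claims about $c_i$. ∎

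For a chain $x$, put

$$d_i(x)=c_i(\beta_i(x),I_{i-1}(x))\in[0,d],\qquad\gamma(x)=\mathbf 1\{x\text{ visible}\}\prod_{i=1}^r\frac{d_i(x)}d.$$

**Lemma C.4.** *We have $|\mathcal X|/G\ge LB^{-3r}$ and $\operatorname{avg}_x\gamma(x)=1-o(1)$. For each level-$i$ window $I$, the fraction of chains with $I_i(x)=I$ is at most $\sqrt B\,W_i/N$.*

*Proof.* There are $L/(r(r+1)B^{r+1})$ units, and slot $k$ has $B^{r+1+t_k}/3$ links. Also $G=B^{(r+2)(r-1)}\prod_kB^{t_k+1}$. Hence

$$\frac{|\mathcal X|}G=\frac{LB^{1-2r}}{3^r\,r(r+1)}\ge LB^{-3r}.$$

Call an input interval *stretched* if the output distance between its ends exceeds $\sqrt B$ times its length. Disjoint stretched intervals cover at most $N/\sqrt B\le LB^{-1/4}$ input positions.

A chain is visible unless its unit or one of its $r$ dipoles is stretched. For a uniform chain, each of these intervals is uniform in a family of equal disjoint intervals covering at least $L/(r(r+1))$ positions. So the invisible fraction is $O(r^3B^{-1/4})$.

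Likewise, at most a fraction $(r+1)B^{-1/4}$ of pilot-$i$ links are not short. The fraction of level-$i$ blocks whose image meets more than one level-$(i-1)$ window is at most $(N/W_{i-1})/(L/\ell_i)=K/B$. Since $\beta_i(x)$ is uniform, $\operatorname{avg}_x(1-d_i(x)/d)=O(rB^{-1/4})$. Summing these losses gives the claim about $\gamma$.

Finally, the first input position of a uniform chain is uniform on a set of size $L/(3r(r+1))$. A level-$i$ window contains at most $W_i$ of these positions, and $3r(r+1)K\le\sqrt B$. ∎

### C.5 The signal is amplified

Let $\Phi\in[-1,1]$ be the average of $\bar F_t$ over the level-$r$ windows. By Lemma C.3, it depends only on the signs $\xi$ and the level-$1$ variables $\theta_\beta$.

For a chain $x$, put $e_i=\operatorname{sech}^2(\Lambda\bar b_t(I_i(x)))$. Let $u_i$ be the entry at $I_{i-1}(x)$ of the residual $\bar\rho_{t-1}$ computed in $I_i(x)$. This residual uses only pilots and messages before $t$, so it does not depend on $\theta$. For a level-$1$ block $\beta$, the chain rule and (5) give

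$$\frac{\partial\Phi}{\partial\theta_\beta}=\frac{\Lambda^r}{NG}\sum_{x\text{ visible},\ \beta_1(x)=\beta}\ \prod_{i=1}^re_iu_i.\tag{7}$$

Let $g(v)=(1-v^2)/2$. For uniform $v\in[-1,1]$ and smooth $\Psi$, integration by parts gives $\mathbb E[v\Psi(v)]=\mathbb E[g(v)\Psi'(v)]$. Apply this to $\theta_\circ$ in $\mathbb E[\theta_\circ\Phi]=\mathbb E_0[\theta_\circ\Phi M]$.

Differentiating $M$ gives a sum over the children $\beta$ of $\circ$. In each term, the factor belonging to $\beta$ is replaced by $\theta_\beta\xi_\beta$. Integrate by parts in that $\theta_\beta$, and continue downward. Above level $1$ the derivative falls only on the remaining factors of $M$. At level $1$ it falls only on $\Phi$. Using (7),

$$\mathbb E[\theta_\circ\Phi]=\frac{\Lambda^r}{NG}\sum_{x\text{ visible}}\mathbb E_0\Big[\Gamma_x\prod_{i=1}^r\xi_ie_iu_i\Big].\tag{8}$$

Here $\xi_i=\xi_{\beta_i(x)}$ and $\Gamma_x=M_xg_x$, where $g_x=\prod_{i=1}^{r+1}g(\theta_{\beta_i(x)})$ and $M_x$ is $M$ without the factors belonging to $\beta_1(x),\dots,\beta_r(x)$. The weight $\Gamma_x$ does not involve $\xi_1,\dots,\xi_r$, and

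$$\mathbb E_0\Gamma_x\le1,\qquad\Gamma_x\ge2^{-r}Mg_x\ge0.\tag{9}$$

The next lemma shows that each term of (8) is nonnegative up to a small error, whatever the template is.

**Lemma C.5.** *Fix a chain $x$ and all variables except $\xi_1,\dots,\xi_r$. Let $\mathbb E_\xi$ average uniformly over these signs. Then*

$$\Big|\mathbb E_\xi\prod_i\xi_ie_iu_i-\Big(\prod_id_i(x)\Big)\mathbb E_\xi\prod_ie_i\Big|\le\frac{d^r}B.$$

*Proof.* Use (6) to extend the barred computation to complex values $|\xi_i|\le B^{30}$. Compare it with the computation at $\xi_1=\dots=\xi_r=0$, whose inputs are real and lie in $[-1,1]$. By (6), the absolute changes in $\bar p_i$, summed over all windows, are at most $B^{30}$.

Let $E_i$ be the sum of the absolute changes in $\bar F_s(I)$, over $s\le t$ and all level-$i$ windows. Lemma C.3 gives $E_0=0$.

Suppose $E_{i-1}\le1$, and apply Lemma C.1 to the first $t$ messages. Its quantities $\delta$, summed over level-$i$ windows, are at most $2B^{30}/\sqrt m=2B^{-30}$. So the absolute changes in each $\bar b_s$ sum to at most $24B^{-30}$. The arguments of $\tanh$ stay in the strip $|\operatorname{Im}z|\le\pi/4$, where $|\operatorname{sech}^2z|\le2$. Hence $E_i\le48n\Lambda B^{-30}\le1$.

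By induction, these quantities are all holomorphic on the polydisc, with $|e_i|,|\bar b_s|,|\bar F_s|\le2$ for $s\le t$. Since $\bar\rho_{t-1}=\bar p_i-\sum_{s<t}\bar b_s\bar F_s$, equation (6) lets us write

$$u_i=d_i(x)\xi_i+u_i',\qquad|u_i'|\le4n.$$

Expand the product according to the set $S$ of indices that use $u_i'$, and use $\xi_i^2=1$ for $i\notin S$. The empty set gives the stated main term.

If $\Psi$ is holomorphic on $|z|\le B^{30}$, the Schwarz lemma applied to its odd part gives $|\Psi(1)-\Psi(-1)|/2\le B^{-30}\sup|\Psi|$. Apply this in each variable indexed by $S$. The term for $S$ is at most $2^rd^{r-|S|}(4nB^{-30})^{|S|}$ in absolute value. The nonempty sets contribute at most $4^r\cdot12(r+1)B^{-8}d^r\le d^r/B$ in total. ∎

### C.6 The true message enters the list

By Lemma C.4 and $d\ge B^{-3}$,

$$\frac{(\Lambda d)^r|\mathcal X|}{NG}\ge\frac{B^{2r}}K\ge B.$$

Put $Z_x=\gamma(x)\prod_ie_i\in[0,1]$. The left side of (8) is at most $1$, so Lemma C.5 and (9) give

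$$\operatorname*{avg}_x\,\mathbb E_0[\Gamma_xZ_x]\le2/B.$$

Now let $\mathbb E$ include a uniform choice of $x$. By (9), $\mathbb E[g_xZ_x]\le2^{r+1}/B$. The variables $\theta_\beta$ are independent and uniform, so $\mathbb Eg_x^{-1/2}=(\pi/\sqrt2)^{r+1}\le3^{r+1}$. Hölder's inequality gives

$$(\mathbb EZ_x)^3\le\mathbb E[g_xZ_x]\,\big(\mathbb Eg_x^{-1/2}\big)^2\le18^{r+1}/B=o(1).$$

Since $\operatorname{avg}_x\gamma(x)=1-o(1)$, it follows that

$$\mathbb E\,\operatorname*{avg}_x\prod_ie_i=o(1).\tag{10}$$

On the other hand, $\operatorname{sech}^2v\ge1-v^2$ for real $v$. With the last claim of Lemma C.4, this gives

$$\operatorname*{avg}_x\prod_ie_i\ \ge\ 1-\Lambda^2\sum_i\operatorname*{avg}_x\bar b_t(I_i(x))^2\ \ge\ 1-B^{16.5}\,\bar Y_t.$$

The right side is at least $1/2$ when $\bar Y_t\le2B^{-17}$. By (10), that event has probability $o(1)$. Lemma C.2 and Markov's inequality now give $Y_t\ge B^{-17}$ with probability $1-o(1)$, so the list contains $t$.

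In terms of the original word length, this covers all templates of length at most $KL/2$. Since $\log K=\Theta(\omega)$, we have $K/2\ge e^{2c\omega}$ for a small absolute constant $c>0$. ∎
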